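# The Running Time of Kolmogorov's Superposition Theorem (at Rational and at Real Arguments)

Claude

*Autonomous unpublished manuscript*

In 1993, Nakamura, Mines, and Kreinovich proved that the inner and outer functions in Kolmogorov's theorem can be computed with guaranteed accuracy. They gave no bound on the running time.

We keep their formula, with its $2n+1$ terms, and construct an inner function that is computable in polynomial time and is Hölder with every exponent below 1. Given an algorithm for a modulus of continuity of the represented function $f$, the value of the outer function at any *rational* argument is *exactly* a finite rational combination of values of $f$. This combination is found in time polynomial in the dimension bound and in the lengths of the argument and of the shift.

At *real* arguments, in fixed dimension and for Lipschitz $f$, we obtain $k$ binary digits in time $2^{O(k)}$. For $n\ge14$ we prove that time $2^{\Omega(k)}$ is necessary. This lower bound holds for every continuous increasing inner function, all positive weights, and every deterministic algorithm that uses $f$ as a subroutine.

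## 1 Some history, and the problem of running time

**1957–65: The theorem.** Kolmogorov [11] proved that all continuous functions on a cube are superpositions of addition and continuous functions of one variable. Sprecher [17] brought the result to the form

$$f(x_1,\dots,x_n)=\sum_{q=0}^{2n}\chi\Big[\sum_{p=1}^n\lambda^p\psi(x_p+\varepsilon q)+q\Big].\tag{1}$$

The *inner* function $\psi$ is increasing and is Hölder with exponent $\ln2/\ln(2N+2)$. It serves all $f$, all $n\le N$, and arbitrarily small shifts $\varepsilon$. The continuous *outer* function $\chi$ depends on $f$.

**1987–93: Networks with guaranteed accuracy.** Hecht-Nielsen [9] read (1) as a neural network. Kůrková [13] obtained any prescribed accuracy by letting the network grow. Nakamura, Mines, and Kreinovich [14] showed that the size can stay fixed: in (1), $\psi$ is computable, and $\chi$ is computable from $f$. They regarded their algorithms as a first step towards practical ones.

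**After 1993: Exact versions.** Brattka [4] proved the theorem in the framework of computable analysis. Köppen [12] and Braun and Griebel [5] corrected and justified a numerical construction of Sprecher, in which $\psi$ is prescribed recursively on terminating fractions and $\chi$ is the limit of an iteration. Actor and Knepley [1], following Fridman and Sprecher, gave an algorithm for a Lipschitz $\psi$ adapted to one fixed shift.

**After 1993: Relaxed versions.** Simpler formulas exist if one accepts a discontinuous inner function (Schmidt-Hieber [15]), or an approximation whose number of terms grows with the accuracy (Demb and Sprecher [7]; Song, Cheng, Toscano, and Wang [16]).

**Remaining problem.** How long does it take to evaluate the functions in the exact formula (1)? To our knowledge, earlier work gives neither a polynomial bound for evaluating $\chi$ itself, nor an exponential lower bound that covers every increasing continuous $\psi$.

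**What we prove.** The answer depends on how the argument of $\chi$ is supplied. For a fraction, polynomial time suffices (Theorem 1). For a real number known through approximations, exponential time suffices when $f$ is Lipschitz, and it cannot be avoided when $n\ge14$ and $f$ is a subroutine (Theorem 2).

## 2 Definitions and the main results

Logarithms are binary. We use the maximum norm on $\mathbb R^n$, write $\|f\|$ for the supremum norm, and write $\omega_f$ for the modulus of continuity. The *size* of a rational number is the total number of binary digits in its numerator and denominator. Algorithms are deterministic, and time is counted in bit operations.

**Definition 1.** An *oracle for a real number* $t$ answers a request $l\ge0$ with a multiple of $2^{-l}$ that is $2^{-l}$-close to $t$. An *oracle for a function* $f$ does the same for $f(x)$, where the rational point $x$ is part of the request. A request costs $l+1$ steps, plus the time needed to write $x$.

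**Definition 2.** An algorithm *computes $\chi$ from $f$ in time $T(k)$* if, given $k$ and oracles for $f$ and $t$, it returns a $2^{-k}$-approximation to $\chi(t)$ within $T(k)$ steps.

**Definition 3.** A function $f$ is *constructively continuous* if some algorithm $\mathcal M$ returns, for each $k$, a rational $\delta>0$ with $\omega_f(\delta)\le2^{-k}$. We call $\mathcal M$ a *modulus algorithm*. An algorithm that is given $\mathcal M$ may run it for a chosen number of steps.

**Definition 4.** $\mathcal L_n$ is the class of functions $f:[0,1]^n\to[-1,1]$ with Lipschitz constant at most 1.

*Comment.* These are the notions of [14], with time counted as in [10]. The construction of $\chi$ in [14] also uses a modulus algorithm for $f$.

**Theorem 1.** *There is an algorithm that, for every $N\ge2$, computes a strictly increasing function $\psi:[0,2]\to(0,1)$ with the following properties.*

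**(a)** *If $h=|x-y|\in(0,1/2]$, then $|\psi(x)-\psi(y)|\le2h\log(1/h)$. At a rational argument of size $\ell$, the value of $\psi$ is rational and is computed exactly in time polynomial in $N$ and $\ell$. At a real argument, accuracy $2^{-k}$ takes time polynomial in $N$ and $k$.*

**(b)** *Let $2\le n\le N$, $\lambda=1/2$, and $\varepsilon=2^{-d}/(2N+1)$, where $d\ge0$ is any integer. Every continuous $f:[0,1]^n\to\mathbb R$ has a representation (1) with continuous $\chi$.*

*If $f$ has a modulus algorithm $\mathcal M$, then $\chi$ can be chosen constructively continuous, computable from $f$ and $\mathcal M$, and such that for every rational $t$,*

$$\chi(t)=\sum_{i=1}^{\nu}a_if(x^{(i)}),\qquad \nu\le(4n+4)\sqrt{\ell},\tag{2}$$

*where $\ell=\max(\operatorname{size}t,\lceil\log(1/\varepsilon)\rceil)$. The numbers $a_i$ and the points $x^{(i)}$ are rational. They are computed from $N,n,d,t,\mathcal M$, without calling $f$, in time bounded by a polynomial in $N$ and $\ell$ that does not depend on $\mathcal M$.*

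**(c)** *For fixed $N,n,d$, some algorithm computes from every $f\in\mathcal L_n$, in time $2^{O(k)}$, a continuous $\chi$ satisfying (1).*

**Corollary.** *A constructively continuous $f$ has rational values at rational points, computable exactly in polynomial time, if and only if it has a representation (1), with these $\psi,\lambda,\varepsilon$, in which $\chi$ is continuous and has the same property.*

One direction is (2), and the other follows from (a).

The next theorem shows that, for $n\ge14$, no other choice of an increasing continuous inner function removes the exponential from (c).

**Theorem 2.** *Let $1\le m<\lfloor n(n-1)/6\rfloor$. Let $\lambda_1,\dots,\lambda_n>0$, let $\psi_1,\dots,\psi_m$ be continuous and non-decreasing on $[0,1]$, and put $\Phi_q(x)=\sum_p\lambda_p\psi_q(x_p)$. Suppose that an algorithm computes from every $f\in\mathcal L_n$ functions $\chi_q$, defined on the ranges of the $\Phi_q$, such that*

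$$f=\sum_{q=1}^m\chi_q\circ\Phi_q.$$

*Suppose that, to find $\chi_q(t)$ with accuracy $2^{-k}$, it makes at most $Q(k)$ calls to $f$ and sends only requests $l\le D(k)$ to the oracle for $t$. Then there is $c>0$ such that, for all large $k$,*

$$Q(k)>2^{k/8}\quad\text{or}\quad D(k)\ge2^{ck}.$$

*Comments.*

1. We have $2n+1<\lfloor n(n-1)/6\rfloor$ for all $n\ge14$. In these dimensions, the best worst-case time for computing the outer function of (1) from $f\in\mathcal L_n$ is therefore $2^{\Theta(k)}$.
2. The two theorems are compatible because $\chi$ may be so sensitive to its argument that exponentially many digits of a real $t$ matter. The distinction is the one between polynomial computability and polynomial continuity in [8]. On rational inputs, the arguments of all hidden neurons of our network are rational and have polynomial size, so (2) applies.
3. Theorem 2 leaves open formula (1) for $2\le n\le13$. It also says nothing about algorithms designed for one particular $f$.

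## 3 Proofs

### 3.1 A polynomial-time algorithm for ψ

**Motivation.** As in Kolmogorov's proof, $\psi$ will be almost constant on intervals separated by gaps. We arrange that every rational number eventually avoids the gaps and keeps its value from then on. We also write the number of each interval into the digits of $\psi$, in a form that survives summation.

**1. Scales.** Put $\mu=2N+1$ and, for $r\ge0$,

$$H_r=2^{(100N^2)^r},\qquad E_r=H_r^{25N^2},\qquad w_r=H_r^{-3},\qquad L_r=(20\mu)^r.$$

Then $H_{r+1}=E_r^4$ and $L_r\le\log H_r$. When a level $r\ge1$ is fixed, we write $H,w$ for $H_r,w_r$. Note that $H\ge2^{100N^2}$.

**2. Gaps, plateaus, and nodes.** Call a rational number in $[0,2]$ *simple* if its denominator is at most $H$. Distinct simple numbers are at least $H^{-2}>2w$ apart.

The *zones* of level $r$ are the intervals $[jw,jw+w/\mu)$, $0\le j<2H^3$. Divide each zone into five equal parts. Its *gap* is the closed second part if that part contains no simple number, and the closed fourth part otherwise. Thus no gap contains a simple number.

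The closures of the components of $[0,2]$ minus the gaps are the *plateaus*. We number them $1,\dots,2H^3+1$ from left to right. Each has length at most $2w$, and its endpoints are multiples of $w/(5\mu)$.

The *node* of a plateau is its rational point of least denominator (the leftmost, in case of a tie). Let $X_r$ be the set of nodes, and let $X_0=\emptyset$. The definitions give three facts:

- Every simple number, including 0 and 2, is a node.
- Every node has denominator at most $5\mu H^3\le H^4$. Hence $X_r\subset X_{r+1}$.
- The distance between consecutive nodes lies in $[H^{-4},3w]$.

We say that the points of $X_r\setminus X_{r-1}$ are *born* at level $r$.

**3. Values.** Put $B=H^{9N}$, and give plateau $j$ the code

$$\gamma(j)=\sum_{i=0}^{2N}j^iB^{i-2N-1}\in(0,1).$$

Start with $\psi_0(x)=x/3$. For $x\in X_{r-1}$, put $\psi_r(x)=\psi_{r-1}(x)$. If $x$ is born at level $r$ in plateau $j$, put

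$$\psi_r(x)=H^{-7}\big(\lfloor H^7\psi_{r-1}(x)\rfloor+\gamma(j)\big).$$

Extend $\psi_r$ from each node to its plateau with slope $1/H_{r+1}$, and interpolate linearly across the gaps.

At the nodes, $|\psi_r-\psi_{r-1}|\le H^{-7}$. Since $8+9N(2N+1)\le25N^2$, the integer $2^NH^7B^{2N+1}$ divides $E_r$. By induction,

$$2^{-N}E_r\,\psi_r(X_r)\subset\mathbb Z.\tag{3}$$

**4. Convergence.** We claim that all slopes of $\psi_r$ lie in $[1/H_{r+1},L_r]$. This is true for $r=0$. If it is true for $r-1$, then between consecutive points of $X_r$ the function $\psi_{r-1}$ rises by an amount in $[H^{-5},3wL_{r-1}]$. Passing to $\psi_r$ changes this amount by at most $2H^{-7}$, and the two pieces of plateaus account for at most $3w/H_{r+1}\le H^{-7}$ of it. So the rise across the gap lies in $[H^{-6},4wL_{r-1}]$. The gap has length $w/(5\mu)$, and the claim follows.

For $s\ge r$, the function $\psi_s$ is increasing and equals $\psi_r$ on $X_r$. Therefore

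$$\|\psi_s-\psi_{r-1}\|\le3wL_{r-1}+H^{-7}\le H^{-2}.$$

Thus $\psi=\lim\psi_s$ exists, and for all $r\ge0$,

$$\psi=\psi_r\ \text{on }X_r,\qquad\|\psi-\psi_r\|\le H_{r+1}^{-2}.\tag{4}$$

Any two rational points are nodes of a common level, so $\psi$ is strictly increasing. Also $\psi(0)=\psi_1(0)>0$ and $\psi(2)=\psi_1(2)<1$. From (4),

$$|\psi(x)-\psi(y)|\le L_r|x-y|+2H_{r+1}^{-2}.\tag{5}$$

Choosing $r$ with $1/H_{r+1}<h\le1/H_r$ gives the inequality in (a). If $x$ lies in a plateau of level $r$ with node $y$, then (4) also gives

$$|\psi(x)-\psi(y)|\le2w/H_{r+1}+H_{r+1}^{-2}\le1/H_{r+1}.\tag{6}$$

**5. Algorithm for ψ.** Continued fractions find the fraction of least denominator in a rational interval in polynomial time. So we can find the gaps and nodes next to a given rational $x$, and we can test membership in $X_r$.

To compute $\psi_r(x)$, we need $\psi_{r-1}$ at no more than two nodes. The recursion has at most $2^{r+1}\le2\log H_r$ calls. By (3), its numbers have size $O(\operatorname{size}x+\log H_{r+1})$.

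If $x$ has size $\ell$, take the least $r\ge1$ with $H_r\ge2^\ell$. Then $\psi(x)=\psi_r(x)$ and $\log H_{r+1}\le(100N^2)^2\ell$, so the time is polynomial in $N$ and $\ell$. For a real argument, apply this to a $2^{-2k-6}$-approximation in $[0,2]$. This proves (a).

**6. Decoding a sum.** For $y\in X_r^n$, put $c(y)=\sum_{p=1}^n2^{-p}\psi(y_p)$. By (3), this is a multiple of $1/E_r$ in $(0,1)$.

**Lemma 1.** *The number $2^NH_r^7c(y)$ is an integer if and only if no coordinate of $y$ is born at level $r$. The map $c$ is injective on $X_r^n$. For a multiple of $1/E_r$ in $(0,1)$, we can find its preimage, or find that there is none, in time polynomial in $\log H_{r+1}$.*

*Proof.* We use Prony's method, as in sparse interpolation [3]. Let $P$ be the set of $p$ for which $y_p$ is born at level $r$, and let $j_p$ be the number of its plateau. Coordinates in $X_{r-1}$ contribute integers to $2^NH^7c(y)$, by (3). Hence, modulo 1,

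$$2^NH^7c(y)\equiv\sum_{i=0}^{2N}\sigma_iB^{i-2N-1},\qquad\sigma_i=\sum_{p\in P}2^{N-p}j_p^{\,i}.$$

Since $0\le\sigma_i<2^NH^{8N}\le B$, the $\sigma_i$ are the base-$B$ digits of the fractional part. They all vanish exactly when $P$ is empty.

Put $b_j=\sum_{p\in P,\ j_p=j}2^{N-p}$. For a polynomial $Z(u)=\sum_{i\le N}z_iu^i$,

$$\sum_{i,i'\le N}\sigma_{i+i'}z_iz_{i'}=\sum_jb_jZ(j)^2.$$

So the kernel of the matrix $(\sigma_{i+i'})$ consists of the polynomials that vanish at all $j$ with $b_j>0$. There are at most $N$ such $j$. Linear algebra finds the monic kernel polynomial of least degree, which is $\prod_{b_j>0}(u-j)$. Bisection with Sturm sequences finds its integer roots. A Vandermonde system then gives the $b_j$, whose binary digits tell us which $p$ have $j_p=j$.

We now know $P$ and the $y_p$ for $p\in P$. Subtract their contributions and repeat at level $r-1$ with the remaining coordinates. This recovers $y$ in polynomial time. On an arbitrary input, run the procedure under this time limit and check the result by substitution. Q.E.D.

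### 3.2 An exact algorithm for χ

Put $m=2n+1$ and

$$\Phi_q(x)=q+\sum_p2^{-p}\psi(x_p+\varepsilon q),\qquad \mathcal Kg=\sum_{q=0}^{2n}g\circ\Phi_q.$$

We must solve $\mathcal K\chi=f$. Steps 1 and 2 are Kolmogorov's iteration with explicit constants. Step 3 shows that, for our $\psi$, the iteration terminates at every rational argument.

**1. One correction.** Let $r\ge1$ and $H_r\ge1/\varepsilon$. Let $\pi$ move each coordinate of a point to the nearest point of $[0,1]$, and let $\mathbf 1=(1,\dots,1)$. Put

$$\beta_r(u)=\min\big(1,\max(0,2-H_{r+1}|u|)\big).$$

For a continuous $F$ on the cube, define

$$T_rF(t)=\frac1m\sum_{q=0}^{2n}\sum_{y\in X_r^n}F\big(\pi(y-\varepsilon q\mathbf 1)\big)\,\beta_r\big(t-q-c(y)\big).$$

By Lemma 1, the centers $q+c(y)$ are distinct multiples of $1/E_r$, so these bumps have disjoint supports. Hence $\|T_rF\|\le\|F\|/m$, and $T_rF$ has Lipschitz constant at most $H_{r+1}\|F\|/m$.

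The number $2^{-d}H_r^3$ is an integer power of 2, and $\mu$ is odd. So the numbers $\varepsilon q/w_r$, $0\le q\le2n$, are multiples of $1/\mu$ that are distinct modulo 1. Consequently, for each $p$, the point $x_p+\varepsilon q$ lies in a zone for at most one $q$.

For all but at most $n$ values of $q$, then, all the points $x_p+\varepsilon q$ lie in plateaus. For these $q$, (6) gives $T_rF(\Phi_q(x))=F(x')/m$ for a point $x'$ with $|x'-x|\le2w_r$. For the other $q$, the value differs from $F(x)/m$ by at most $2\|F\|/m$. Thus

$$\|F-\mathcal KT_rF\|\le\omega_F(2w_r)+(1-1/m)\|F\|.\tag{7}$$

**2. The iteration.** A *schedule* for $f$ is a sequence of integers $1\le r_1<r_2<\cdots$ such that

$$H_{r_1}\ge1/\varepsilon,\qquad\omega_f(1/H_{r_j})\le2^{-j}/(2m).$$

Every continuous $f$ has one. Put

$$F_0=f,\qquad\chi_j=T_{r_j}F_{j-1},\qquad F_j=F_{j-1}-\mathcal K\chi_j.\tag{8}$$

Let $A\ge\max(1,\|f\|)$ and $\theta=1-1/(2m)$. We prove by induction that $\|F_j\|\le A\theta^j$.

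Assume this for the indices below $j$, and write $H=H_{r_j}$, $w=w_{r_j}$. The function $\chi_1+\dots+\chi_{j-1}$ has Lipschitz constant at most $(HA/m)\sum_{i\ge0}\theta^i=2AH$. By (5) at level $r_j-1$, each $\Phi_q$ changes by at most $3H^{-2}$ over a distance $2w$. Since $H\ge H_j\ge12m^22^j$,

$$\omega_{F_{j-1}}(2w)\le\frac{2^{-j}}{2m}+\frac{6mA}{H}\le\frac{A2^{-j}}m\le\frac{A\theta^{j-1}}{2m}.$$

Now (7) completes the induction.

It follows that $\chi=\sum_j\chi_j$ converges uniformly and satisfies (1). Moreover, for every $J\ge1$,

$$|\chi(t)-\chi(t')|\le2AH_{r_J+1}|t-t'|+4A\theta^J.\tag{9}$$

**3. Termination at a rational argument.** Let $t$ and $\ell$ be as in (b). Let $s\ge1$ be least with $H_s\ge2^\ell$, and let $J$ be the number of $j$ with $r_j\le s$. Both $1/\varepsilon$ and the denominator of $t$ are at most $H_s$.

Suppose that a bump of some level $r>s$, with center $q+c(y)$, is non-zero at $t$. Then

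$$|t-q-c(y)|<2/H_{r+1}<1/(H_sE_r),$$

which forces $t=q+c(y)$. So $c(y)$ is a dyadic fraction with denominator at most $H_s$. Let $s'$ be the last level at which a coordinate of $y$ is born. If $s'>s$, then $2^NH_{s'}^7c(y)$ is an integer, contrary to Lemma 1. Hence $y\in X_s^n$. This leaves two cases, which Lemma 1 lets us distinguish.

*Case 1: $t$ is not of the form $q+c(y)$ with $0\le q\le2n$ and $y\in X_s^n$.* Then $\chi_j(t)=0$ for all $j>J$, so $\chi(t)=\sum_{j\le J}\chi_j(t)$.

*Case 2: $t$ is of this form.* Put $x=\pi(y-\varepsilon q\mathbf 1)$. Every number $x_p+\varepsilon q'$, $0\le q'\le2n$, has denominator at most $H_s^5$, so it is a node of every level above $s$. For $j>J$ we therefore have $\chi_j(\Phi_{q'}(x))=F_{j-1}(x)/m$ for *all* $q'$, and hence $F_j(x)=0$. For these $j$ we also have $\chi_j(t)=F_{j-1}(x)/m$. Thus

$$\chi(t)=\sum_{j\le J}\chi_j(t)+F_J(x)/m.$$

The level $r_{J+1}$ may be enormous, but neither formula requires us to know it.

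**4. Algorithm at a rational argument.** We expand the formula of Step 3 by means of (8).

To expand $\chi_j(t')$, round $t'$ to the nearest multiple of $1/E_{r_j}$ and apply Lemma 1 to the fractional part. The value $\chi_j(t')$ is either zero or a known rational multiple of one value $F_{j-1}(x')$. The coordinates of $x'$ have denominators at most $H_s^5$. Likewise, a value $F_j(x')$ expands into at most $m+1$ values of $F_{j-1}$, and so into at most $(m+1)^j$ values of $f$.

We have $(100N^2)^{s-1}\le\ell$ and $m+1\le10N$. So the total number of values of $f$ is at most

$$\sum_{j=0}^J(m+1)^j\le2(m+1)^s\le(4n+4)\sqrt\ell.$$

All points, arguments, and bump values that occur have size $O(\log H_{s+2})=O(N^6\ell)$ per coordinate. Each coefficient is, up to sign, a product of at most $s+1$ bump values and at most $s+1$ factors $1/m$. So the time is polynomial in $N$ and $\ell$, once the scheduled levels up to $s$ are known.

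**5. Choosing the schedule.** Given $\mathcal M$, put $r_0=0$. Let $r_j$ be the least $r>r_{j-1}$ such that $H_r\ge1/\varepsilon$ and such that $\mathcal M$, on input $j+m$, stops within $r$ steps with an answer $\delta\ge1/H_r$. Since $2^m\ge2m$, this is a schedule. Its terms up to $s$ are found by at most $s$ runs of $\mathcal M$, each of at most $s$ steps. This proves (2) with the stated time bound.

A bound $A$ can be computed from $\mathcal M$ and an approximation to $f(0)$. Then (9) gives a modulus algorithm for $\chi$. Together with (2), it computes $\chi$ at real arguments. This proves (b).

**6. Lipschitz functions.** For $f\in\mathcal L_n$, take $A=1$ and the explicit schedule $r_j=j+d$. Put

$$J=2m(k+4),\qquad D=\log H_{r_J+1}+k+3.$$

Then $D=2^{O(k)}$. Request a $2^{-D}$-approximation $t'$ to $t$; we may assume $t\in[0,m]$, since $\chi$ vanishes elsewhere. By (9), $|\chi(t)-\chi(t')|\le2^{-k-1}$. By Step 4, we can find $\chi(t')$ with accuracy $2^{-k-1}$ in time polynomial in $D$. This proves (c), and Theorem 1. Q.E.D.

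### 3.3 Why real arguments need exponential time

We return to the notation of Theorem 2. The symbols of Sections 3.1 and 3.2 are no longer in use.

**Motivation.** Hide a small pyramid in one of many possible places. If there are few calls to $f$, each value of an outer function can react to only a few of these pyramids. When one term reacts at a point where the pyramid is zero, another term must react to cancel it. We show that many terms have to take part in this cancellation. As a result, the information carried by the argument of some term grows geometrically as the amplitude decreases geometrically. That information must fit into $D(k)$ digits.

We use Shearer's inequality [6] in the following form. *Let $\mathcal X$ be a finite set of tuples. If each index belongs to at least $e$ of the sets $S_1,S_2,\dots$, then $|\mathcal X|^e\le\prod_i|\mathcal X_{S_i}|$, where $\mathcal X_S$ is the projection of $\mathcal X$ to the indices in $S$.*

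Put $a=\lfloor n/3\rfloor$ and $b=n-1-a$. The hypothesis forces $n\ge4$, so $b\ge a\ge1$ and $b\ge2$. Checking the three residues of $n$ modulo 3 gives

$$\rho:=\frac1m\sum_{r=0}^{a-1}(b-r)=\frac{\lfloor n(n-1)/6\rfloor}{m}>1.\tag{10}$$

**1. Removing degeneracies.** For a non-degenerate interval $I\subset[0,1]$, consider the space of vectors $(c_q)$ for which $\sum c_q\psi_q$ is constant on $I$. Choose a closed $I$ for which this space has the largest dimension. The space is then the same for every non-degenerate subinterval of $I$. From now on, *independence* and *span* of indices refer to the functions $\psi_q$ on $I$, modulo constants.

From each class of non-constant functions that are proportional modulo constants, choose one index and call it a *neuron*. There is at least one neuron, because the function $x_1$ is representable. Any two neurons are independent, and their functions $\psi_q$ are strictly increasing on $I$.

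Attach each original index $q'$ to one neuron $q$ for which $\Phi_{q'}=\alpha_{q'}\Phi_q+\beta_{q'}$ on $I^n$. For constant functions we take $\alpha_{q'}=0$.

**2. Two geometric lemmas.** The first is a case of a theorem of Banakh, Jabłońska, and Jabłoński [2] on sums of continua.

**Lemma 2.** *Let $q_1,\dots,q_l$ be independent. Let $l$ coordinates of $x$ range over non-degenerate subintervals of $I$, and fix the others. Then the image of $(\Phi_{q_1},\dots,\Phi_{q_l})$ contains a cube in $\mathbb R^l$.*

*Proof.* The image is a translate of a sum of $l$ curves, none of which lies in an affine hyperplane. So we can choose one arc on each curve in such a way that the chords $e_1,\dots,e_l$ are linearly independent. Parametrize the arcs by $\Gamma_i:[0,1]\to\mathbb R^l$, and extend them by $\Gamma_i(s+1)=\Gamma_i(s)+e_i$.

The continuous map $(s_i)\mapsto\sum\Gamma_i(s_i)$ differs by a bounded amount from a linear isomorphism. By Brouwer's fixed point theorem, it is onto. So countably many translates of the compact sum of the arcs cover $\mathbb R^l$. By Baire's theorem, that sum has an interior point. Q.E.D.

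Split the coordinates as $x=(x',x'',y)$, with $a$, $b-1$, and 2 coordinates respectively. Accordingly, write

$$\Phi_q(x)=\Phi'_q(x')+\Phi''_q(x'')+\Psi_q(y).$$

The last two coordinates serve to keep all arguments within fixed intervals.

**Lemma 3.** *There are a non-degenerate interval $I_0\subset I$, a rational point $y^*\in I^2$, and, for each neuron $q$, a compact interval $J_q\subset\Phi_q(I^n)$ and a segment $Y_q\subset I^2$, with the following property. If all coordinates of $x'$ and $x''$ lie in $I_0$, then for every neuron $q$ and every neuron $q'\ne q$,*

$$\Phi_q(x',x'',y^*)\in J_q,\qquad\Phi_q(x',x'',Y_q)\supset J_q,\qquad\Phi_{q'}(x',x'',Y_q)\subset J_{q'}.$$

*Proof.* We first show that every open square in $I^2$ contains points $y^q$ with

$$\Psi_q(y^q)>\Psi_q(y^{q'})\quad\text{for all }q'\ne q.$$

Add the neurons one at a time, and let $l$ be the new one. Perturb the old points so that their values under $\Psi_l$ are distinct, and let $y^i$ have the largest value. These strict inequalities and the old ones persist when $y^i$ moves within a small square $U$. By Lemma 2, $(\Psi_i,\Psi_l)(U)$ contains a square. So $U$ contains two points, the first with larger $\Psi_i$ and the second with larger $\Psi_l$. Take them as the new $y^i$ and as $y^l$. All required inequalities now hold.

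The same argument gives points $z^q$ with the inequalities reversed. Choose a rational interior point $y^*$ of $I^2$. Take all $z^q$ below $y^*$, and all $y^q$ above it, in both coordinates. Let $Y_q$ be the segment from $z^q$ to $y^q$.

Every $\Psi_{q'}$ increases along every $Y_q$. Hence, for some $\sigma>0$ and every $q$, the values of $\Psi_q$ at $y^*$ and on the segments $Y_{q'}$, $q'\ne q$, lie in $[\Psi_q(z^q)+2\sigma,\Psi_q(y^q)-2\sigma]$. Choose $I_0$ so short that each $\Phi'_q+\Phi''_q$ stays within $\sigma$ of one of its values $\tau_q$. Then

$$J_q=\tau_q+[\Psi_q(z^q)+\sigma,\ \Psi_q(y^q)-\sigma]$$

has the required properties. Q.E.D.

Fix disjoint non-degenerate closed intervals $I_1,I_2\subset I_0$. By Lemma 2, there is $\eta>0$ with the following two properties:

- For every non-empty independent set of at most $a$ neurons, the image of $I_1^a$ under the corresponding functions $\Phi'_q$ contains a cube of side $\eta$.
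- The same holds for at most $b-1$ neurons, the set $I_1^{b-1}$, and the functions $\Phi''_q$.

All choices so far are independent of $k$. Below, $C$ denotes constants that depend only on these choices.

**3. Hidden pyramids.** Fix a large $k$, write $Q=\max(1,Q(k))$ and $D=D(k)$, and assume $Q\le2^{k/8}$. We must prove $D\ge2^{ck}$. We use the oracles that round down, both for arguments and for function values.

Let $K=2^{\lfloor k/2\rfloor}$. Choose rational points $p_1,\dots,p_K$ whose last two coordinates are $y^*$, whose other coordinates lie in $I_2$, and whose first coordinates are more than $2h$ apart. Here $h=c_0/K$, and $c_0>0$ is a small rational constant. The pyramids

$$f_i(x)=\max(0,h-|x-p_i|)$$

belong to $\mathcal L_n$, have disjoint supports, and vanish whenever $x_1\in I_1$. We call $i$ a *label*.

Let $\chi^i_q$ and $\chi^0_q$ be the functions computed from $f_i$ and from the zero function. For a neuron $q$ and $t\in\Phi_q(I^n)$, put

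$$g_q^i(t)=\sum_{q'\text{ attached to }q}(\chi^i_{q'}-\chi^0_{q'})(\alpha_{q'}t+\beta_{q'}).$$

Summing over the neurons, we get

$$\sum_qg_q^i(\Phi_q(x))=f_i(x)\qquad(x\in I^n).\tag{11}$$

Consider the runs that compute the values $\chi^0_{q'}(\alpha_{q'}t+\beta_{q'})$, for $q'$ attached to $q$, with accuracy $2^{-k}$. Let $\Lambda_q(t)$ be the set of labels $i$ such that one of these runs calls the function at a point where $f_i\ne0$. These lists have three properties.

- We have $|\Lambda_q(t)|\le mQ$.
- The interval $J_q$ splits into at most $C2^D$ intervals on which $\Lambda_q$ is constant. Indeed, a run with argument $u$ depends only on $\lfloor2^Du\rfloor$.
- If $i\notin\Lambda_q(t)$, then $|g_q^i(t)|\le m2^{1-k}$. Indeed, the runs for $f_i$ and for zero then coincide.

Put $\kappa=b\log(2m)$ and $G=\lfloor k/(8\kappa)\rfloor$. For $0\le j\le G$, let

$$A_q^j(i)=\{t\in J_q:\ |g_q^i(t)|\ge hm^{-j-1}\}.$$

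These sets grow with $j$. Since $m^G\le2^{k/8}$, for large $k$ we have

$$t\in A_q^j(i)\ \Longrightarrow\ i\in\Lambda_q(t).\tag{12}$$

Call a label $i$ *rare* if the sets $\{t\in J_q:i\in\Lambda_q(t)\}$, taken over all neurons $q$, have total length at most $2^{-k/4}$. The sum of these lengths over all labels is at most $CQ$. So at most $C2^{3k/8}\le K/2$ labels fail to be rare.

**4. Tables.** A *$j$-table* for a neuron $q$ consists of real *shifts* $v_1,\dots,v_M$, where $M\ge0$, and a non-empty set $\mathcal X$ of $M$-tuples of rare labels. We require that for each $\xi\in\mathcal X$ there is a real number $u(\xi)$ with

$$u(\xi)+v_s\in A_q^j(\xi_s)\qquad(s=1,\dots,M).$$

The indices $s$ are called *slots*. The *value* of the table is

$$\log|\mathcal X|-P_jM,\qquad\text{where }P_j=\log(2mQ)+\kappa(G-j).$$

A table without slots has value 0. Let $W_j$ be the supremum of the total value of a family of $j$-tables, one for each member of an independent set of at most $a$ neurons.

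*Upper estimate.* As $u$ varies with all $u+v_s\in J_q$, the tuple of lists $(\Lambda_q(u+v_s))_s$ takes at most $1+CM2^D\le C2^{D+M}$ values. By (12), each of these accounts for at most $(mQ)^M$ members of $\mathcal X$. So every table has value at most $D+C$, and

$$W_j\le a(D+C).\tag{13}$$

*Initial estimate.* By (11) at $p_i$ and Lemma 3, each rare label $i$ has a neuron $q$ with $\Phi_q(p_i)\in A_q^0(i)$. Some neuron occurs for at least $K/(2m)$ rare labels. This gives a table with one slot, so

$$W_0\ge\log(K/(2m))-P_0\ge k/4-C.\tag{14}$$

**5. Growth of tables.**

**Lemma 4.** *There is a constant $C_0>0$ such that, for large $k$, if $j<G$ and $W_j>C_0$, then $W_{j+1}\ge\rho(W_j-C_0)$.*

*Proof.* Take a family of $j$-tables as in the definition of $W_j$, with total value $W>C_0$; the constant is specified in Part 1. Discard the tables without slots.

*Part 1: Using the tables simultaneously.* In the table for $q$, all the numbers $u(\xi)$ lie in $J_q-v_1$. By keeping a fraction at least $1/C$ of its tuples, we can confine these numbers to an interval of length $\eta$. Add a constant to them, and subtract it from the shifts, so that this interval becomes the $q$-th side of the cube provided by Step 2. These operations reduce the total value by at most a constant, which we call $C_0$.

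Let $\mathcal X$ be the Cartesian product of the reduced sets of tuples, and let $M$ be the total number of slots. Then $\log|\mathcal X|-P_jM\ge W-C_0$. By the choice of the cube, for each $\xi\in\mathcal X$ we can fix a point $x'(\xi)\in I_1^a$ such that

$$\Phi'_q(x'(\xi))+v_s\in A_q^j(\xi_s)\tag{15}$$

whenever slot $s$ comes from the table for $q$.

*Part 2: Finding holders.* We shall shrink $\mathcal X$ repeatedly. Call a neuron $q'$ a *holder* of slot $s$ if there is a shift $v$ such that

$$\Phi'_{q'}(x'(\xi))+v\in A_{q'}^{j+1}(\xi_s)\quad\text{for all remaining }\xi.$$

A holder stays a holder when the set shrinks. By (15), the neuron $q$ from which $s$ comes is a holder of $s$.

Suppose that $s$ has independent holders $q_1=q,q_2,\dots,q_l$, with $l<b$. We show how to obtain a holder outside their span while keeping a fraction at least $1/(2m)$ of the tuples.

The image of $I_1^{b-1}$ under $(\Phi''_{q_1},\dots,\Phi''_{q_l})$ contains a cube of side $\eta$. Choose a point $w$ in this cube by fixing $w_1$ and taking $w_2,\dots,w_l$ independently and uniformly at random. Let $x''(w)$ be a preimage of $w$. By (15) and Lemma 3, there is $y\in Y_q$ with $w_1+\Psi_q(y)=v_s$. This $y$ depends neither on $\xi$ nor on the random coordinates.

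Consider the point $x=(x'(\xi),x''(w),y)$. We have $f_{\xi_s}(x)=0$ and $\Phi_q(x)\in A_q^j(\xi_s)$. By Lemma 3, $\Phi_{q'}(x)\in J_{q'}$ for every other neuron $q'$. So (11) shows that some neuron $q'\ne q$ *responds*, in the sense that

$$\Phi_{q'}(x)\in A_{q'}^{j+1}(\xi_s).$$

Let $q'\ne q$ be a neuron in the span of $q_1,\dots,q_l$, say $\psi_{q'}=\sum\gamma_i\psi_{q_i}+\text{const}$ on $I$. Since $q$ and $q'$ are independent, $\gamma_i\ne0$ for some $i\ge2$. For fixed $\xi$,

$$\Phi_{q'}(x)=\text{const}+\sum_{i\ge2}\gamma_iw_i.$$

This random variable has density at most $1/(|\gamma_i|\eta)$. That is at most $C$, because only finitely many linear relations of this kind occur. The label $\xi_s$ is rare, so $\xi_s\in\Lambda_{q'}(\Phi_{q'}(x))$ has probability at most $C2^{-k/4}$. For large $k$, these probabilities sum over $q'$ to at most $1/2$.

By (12) and averaging, we can fix $w$ so that, for at least half of the remaining tuples, no neuron in the span responds. For each such tuple, a neuron outside the span responds. Let $q_{l+1}$ be the one that responds most often, and keep the tuples for which it does. It is a holder, with shift $\Phi''_{q_{l+1}}(x''(w))+\Psi_{q_{l+1}}(y)$.

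Repeat this until every slot has $b$ independent holders. The remaining set $\mathcal X'$ has at least $|\mathcal X|(2m)^{-bM}$ elements. Since $P_j-P_{j+1}=b\log(2m)$,

$$V:=\log|\mathcal X'|-P_{j+1}M\ge W-C_0>0.$$

*Part 3: Selecting new tables.* If $q$ holds all the slots in a set $S$, then the projection $\mathcal X'_S$, with the corresponding shifts, is a $(j+1)$-table for $q$. Indeed, we can take $u=\Phi'_q(x'(\xi))$, where $\xi\in\mathcal X'$ is any extension of the given tuple.

Suppose that $r<a$ independent neurons have already been selected. Their span contains at most $r$ of the $b$ independent holders of any slot. Assign each slot to exactly $b-r$ holders outside this span, and let $S_q$ be the set of slots assigned to $q$. By Shearer's inequality,

$$\sum_{q\text{ outside the span}}\big(\log|\mathcal X'_{S_q}|-P_{j+1}|S_q|\big)\ge(b-r)V.$$

So some neuron outside the span has a $(j+1)$-table of value at least $(b-r)V/m$. Select it.

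Doing this for $r=0,\dots,a-1$ and using (10), we get $W_{j+1}\ge\rho V\ge\rho(W-C_0)$. It remains to let $W$ tend to $W_j$. Q.E.D.

**6. End of the proof.** Put $W_*=\rho C_0/(\rho-1)$. By (14), $W_0\ge W_*+1$ for large $k$. Lemma 4 then gives $W_j\ge W_*+\rho^j$ for all $j\le G$, by induction. Together with (13), this yields

$$a(D+C)\ge\rho^{\lfloor k/(8\kappa)\rfloor}.$$

Since $\rho>1$, there is $c>0$ such that $D\ge2^{ck}$ for every large $k$ with $Q(k)\le2^{k/8}$. This proves Theorem 2. Q.E.D.
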